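\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{Risk-Constrained Kelly via Fair Repricing:\\
A Short Proof of CRRA Support Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bettor divides unit wealth between cash and claims on mutually exclusive outcomes with probabilities $p_i$ and prices $q_i$, where $\sum_i q_i>1$. Long proved that, for every CRRA utility, the constraint
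\[
\sum_{i=1}^n p_iW_i^{-\lambda}\le 1
\]
on terminal wealth leaves the set of outcomes backed equal to the ordinary Kelly set. We give a short proof with no multipliers and no constraint qualification. Lower the prices of the outcomes that Kelly rejects until they share one likelihood ratio and the market is fair. A transfer between two states shows that optimal wealth in the new market is ordered exactly as its likelihood ratios. It is therefore constant on the discounted outcomes and larger elsewhere, so it can be bought with cash and the undiscounted claims.

The same prices give short proofs of the unconstrained prefix formula and of Long's calibration theorem for logarithmic utility.
\end{abstract}

\section{Introduction}

Busseti, Ryu, and Boyd \cite{BRB} control the drawdown of a Kelly bettor by bounding a negative moment of terminal wealth. For mutually exclusive outcomes at overround prices, Long \cite[Theorem~4.1]{LongRisk} showed that this bound affects the sizes of the bets but never their selection. Whatever the constant relative risk aversion (CRRA) utility and the exponent of the moment, the bettor backs the likelihood-ratio prefix found by Kelly \cite{Kelly}. Our purpose is to give a simpler proof of this theorem.

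The proof in \cite{LongRisk} recovers an unknown active set from the Karush--Kuhn--Tucker (KKT) system. It verifies Slater's condition, uses the system once to exclude full support and obtain positive cash, and uses it again to derive a threshold identity. An assumed uniqueness of the prefix then identifies the set. KKT conditions also underlie the unconstrained results of Ferguson and Gilstein \cite{FG}, Bleuler, Lapidoth, and Pfister \cite[Theorem~10]{BLP}, and Long \cite{LongSupport}. The last of these credits unconstrained utility invariance for one event to Smoczynski and Miles \cite{SM}, whose paper we have not seen. A derivation without multipliers for the unconstrained logarithmic case is given in \cite{LongImplicit}.

Our observation is that the active set need not be solved for. The Kelly cutoff $\tau$ defines prices
\[
\pi_i=\min\{q_i,\,p_i/\tau\}
\]
that sum to one and depend on neither the utility nor the constraint. At these prices cash is redundant and wealth can be moved freely between states. One such move improves utility and risk simultaneously, so the two never have to be weighed against each other.

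Both ingredients have classical antecedents. Replacing a constrained market by a more favorable complete one is the method of He and Pearson \cite{HP} and Cvitani\'c and Karatzas \cite{CK}; see \cite{MSZ} for markets with a stochastically dominant pricing density. Our budget inequality is the usual characterization of log-optimal wealth \cite[Chapter~16]{CT}. The ordering of efficient payoffs by price per unit of probability goes back to Peleg and Yaari \cite{PY} and Dybvig \cite{Dybvig}, and was extended to markets with frictions by Jouini and Kallal \cite{JK}. What we add is their combination, through the explicit prices $\pi$, in the risk-constrained problem. It gives the following.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item A proof of support invariance that dispenses with the KKT theorem, Slater's condition, the exclusion of full support, and the threshold identity. The prefix need not be assumed unique.
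\item The same conclusion for more general utilities and for any number of additional strictly convex risk constraints, with no change in the argument.
\item A proof of the calibration theorem \cite[Theorem~5.3]{LongRisk} without implicit differentiation and without a separate argument for strict monotonicity.
\end{enumerate}

No cited result is used in the proofs. Section~\ref{sec:model} introduces the fair prices, and Section~\ref{sec:free} solves the unconstrained problem. Section~\ref{sec:main} proves the main theorem; the whole argument for the constrained support is Lemma~\ref{lem:fair} and the three paragraphs after Theorem~\ref{thm:main}. Sections~\ref{sec:log}--\ref{sec:example} are supplements on calibration, markets without overround, and an example.

\section{Model and fair prices}
\label{sec:model}

There are $n\ge2$ outcomes, with probabilities $p_i>0$ summing to one and prices $q_i>0$. A \emph{portfolio} consists of cash $c\ge0$ and stakes $x_i\ge0$ with $c+\sum_i x_i=1$. Its \emph{wealth vector} is $W_i=c+x_i/q_i$, and its \emph{active set} is $\{i:x_i>0\}$. For $\gamma,\lambda>0$ put
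\[
G(W):=\sum_i p_iU_\gamma(W_i),
\qquad
\Psi(W):=\sum_i p_iW_i^{-\lambda},
\]
where $U_\gamma(w)=w^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $U_1=\log$. Values at $w=0$ are limits, possibly infinite. The risk-constrained problem is
\begin{equation}
\label{eq:primal}
\text{maximize $G(W)$ over all portfolios with $\Psi(W)\le1$.}
\end{equation}

Order the outcomes so that the likelihood ratios $L_i:=p_i/q_i$ are nonincreasing, and write $P_k:=\sum_{i\le k}p_i$ and $Q_k:=\sum_{i\le k}q_i$. Through Section~\ref{sec:log} we assume that $Q_n>1$ and that some $k\in\{1,\dots,n-1\}$ with $Q_k\ne1$ satisfies
\begin{equation}
\label{eq:prefix}
L_k>\tau\ge L_{k+1},
\qquad
\tau:=\frac{1-P_k}{1-Q_k}.
\end{equation}
These are the hypotheses of \cite[Theorem~4.1]{LongRisk}, less the uniqueness of $k$. They give $\tau>0$ and
\[
A:=\{1,\dots,k\}=\{i:L_i>\tau\}.
\]

\begin{definition}[Fair prices]
Set
\[
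K_i:=\max\{L_i,\tau\},
\qquad
\pi_i:=\frac{p_i}{K_i},
\qquad
\B:=\{W\in[0,\infty)^n:\pi\cdot W\le1\}.
\]
\end{definition}

Thus $\pi_i\le q_i$, with equality on $A$, and $\sum_i\pi_i=Q_k+(1-P_k)/\tau=1$.

\begin{lemma}[Passing between the two markets]
\label{lem:fair}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item The wealth vector of every portfolio lies in $\B$.
\item Suppose that $\pi\cdot V=1$, and that $V$ equals a constant $c\ge0$ off $A$ and exceeds $c$ on $A$. Then $V$ is the wealth vector of exactly one portfolio, and that portfolio has active set $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\pi\cdot W=c+\sum_i(\pi_i/q_i)x_i\le1$.

(b) Hold cash $c$ and stake $x_i:=q_i(V_i-c)=\pi_i(V_i-c)$. The total cost is $\pi\cdot V=1$. Since $Q_n>1$, the wealth vector of any portfolio determines its cash through $q\cdot W=1+(Q_n-1)c$, and hence its stakes.
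\end{proof}

\section{Unconstrained CRRA support}
\label{sec:free}

At fair prices, unconstrained optimality can be checked by a tangent line. Let $u$ be differentiable and strictly concave on $(0,\infty)$. If a positive vector $V$ has $\pi\cdot V=1$ and $K_iu'(V_i)=\nu>0$ for all $i$, then every other $W\in\B$ satisfies
\begin{equation}
\label{eq:tangent}
\sum_i p_i\bigl(u(W_i)-u(V_i)\bigr)
<\sum_i p_iu'(V_i)(W_i-V_i)
=\nu(\pi\cdot W-1)\le0.
\end{equation}

\begin{proposition}[Unconstrained prefix formula]
\label{prop:free}
The unique maximizer of $G$ on $\B$ is
\[
V_i^{(\gamma)}:=K_i^{1/\gamma}\Big/\sum_j\pi_jK_j^{1/\gamma}.
\]
The unconstrained problem has exactly one optimal portfolio, with wealth $V^{(\gamma)}$ and active set $A$. In particular, the ordinary Kelly wealth is $V^{(1)}=K$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:tangent} with $u=U_\gamma$ and $V=V^{(\gamma)}$, and then Lemma~\ref{lem:fair}. For $\gamma=1$, note that $\pi\cdot K=1$.
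\end{proof}

\section{Support invariance under the risk constraint}
\label{sec:main}

\begin{theorem}[CRRA support invariance]
\label{thm:main}
Assume $Q_n>1$ and \eqref{eq:prefix}. For all $\gamma,\lambda>0$, problem \eqref{eq:primal} has exactly one optimizer. Its active set is
\[
A=\{1,\dots,k\}=\{i:L_i>\tau\},
\qquad
\tau=\frac{1-\sum_{i\in A}p_i}{1-\sum_{i\in A}q_i},
\]
the unconstrained CRRA and Kelly active set of Proposition~\ref{prop:free}.
\end{theorem}

\begin{proof}
The set $\C:=\{W\in\B:\Psi(W)\le1\}$ is convex and contains $\one=(1,\dots,1)$. It is a closed subset of the box $\prod_i[p_i^{1/\lambda},1/\pi_i]$, on which $G$ is continuous and strictly concave. So $G$ has a unique maximizer $V$ on $\C$. Moreover $\pi\cdot V=1$, since otherwise $V$ could be scaled up.

We claim that \emph{if $K_i\ge K_j$ and $V_i\le V_j$, then both are equalities}. If not, raise $V_i$ by $\varepsilon/\pi_i$ and lower $V_j$ by $\varepsilon/\pi_j$. This preserves $\pi\cdot V$. For any $u$ whose derivative is positive and strictly decreasing, the derivative of $\sum_m p_mu(V_m)$ at $\varepsilon=0$ is
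\[
K_iu'(V_i)-K_ju'(V_j)>0.
\]
Taking $u=U_\gamma$ and $u(w)=-w^{-\lambda}$, we see that a small $\varepsilon>0$ raises $G$ and lowers $\Psi$. This contradicts the choice of $V$.

Since $K$ is constant off $A$ and strictly larger on $A$, the claim shows that the same is true of $V$. By Lemma~\ref{lem:fair}(b), $V$ is the wealth of exactly one portfolio, whose active set is $A$. This portfolio is feasible, and by Lemma~\ref{lem:fair}(a) every other feasible portfolio has wealth in $\C\setminus\{V\}$. It is therefore the unique optimizer.
\end{proof}

\begin{remark}[Other utilities and constraints]
The proof is unchanged if $U_\gamma$ is replaced by any differentiable, increasing, strictly concave function on $(0,\infty)$. One may also add to \eqref{eq:primal} any family of constraints $\sum_i p_i\psi_\alpha(W_i)\le\kappa_\alpha$, with each $\psi_\alpha$ differentiable, decreasing, and strictly convex on $(0,\infty)$, provided the problem remains feasible. With these constraints included, $\C$ is still nonempty, compact, and convex. The transfer improves each of finitely many constraints for small $\varepsilon$, so the proof applies to every finite family. No strictly feasible point is needed. Compare \cite[Remark~4.2]{LongRisk}, which treats one constraint and presupposes the first-order system. We make no claim for infinite families.
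\end{remark}

\begin{remark}[The prefix hypothesis]
Theorem~\ref{thm:main} shows that at most one $k$ satisfies \eqref{eq:prefix}. One exists whenever $Q_n>1$ and $L_1>1$. Indeed, the continuous function $t\mapsto\sum_i\min\{q_i,p_i/t\}$ equals $Q_n>1$ at $L_n$ and $1/L_1<1$ at $L_1$. It thus equals $1$ at some $\tau\in(L_n,L_1)$, and $k:=\#\{i:L_i>\tau\}$ satisfies \eqref{eq:prefix}. If $L_1\le1$, the proof of the theorem runs with $A=\emptyset$ and $\tau=1$, and the optimizer holds only cash.
\end{remark}

\section{Logarithmic utility: calibration at fair prices}
\label{sec:log}

Let $\gamma=1$ and $r_i:=K_i/\tau$. Following \cite{LongRisk}, consider for $s\ge0$ the equations
\begin{equation}
\label{eq:inner}
r_i\bigl(z^{-1}+sz^{-(\lambda+1)}\bigr)=1+s.
\end{equation}

\begin{lemma}[Inner equations]
\label{lem:inner}
Equation \eqref{eq:inner} has a unique positive root $z_i(s)$. Off $A$ the root is $1$. On $A$ it decreases continuously and strictly from $z_i(0)=r_i$ to the limit $r_i^{1/(\lambda+1)}>1$.
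\end{lemma}

\begin{proof}
The left side is strictly decreasing in $z$, so there is at most one root. If $r_i=1$, it is $z=1$. If $r_i>1$, solve for $s$ instead:
\[
s=\frac{r_i/z-1}{1-r_i/z^{\lambda+1}}.
\]
On $(r_i^{1/(\lambda+1)},r_i]$ the numerator is nonnegative and strictly decreasing, and the denominator is positive and increasing. The quotient falls continuously and strictly from $\infty$ to $0$, and $z_i$ is its inverse.
\end{proof}

Define
\[
c(s):=\frac1{\pi\cdot z(s)},
\qquad
W(s):=c(s)z(s),
\qquad
R(s):=\Psi(W(s)),
\]
and put $\eta(s):=s\,c(s)^\lambda/\lambda$ and $\nu(s):=\tau(1+s)/c(s)$. Since $\pi\cdot z=1+\sum_{i\in A}q_i(z_i-1)$, the functions $c$ and $R$ are those of \cite{LongRisk}.

\begin{theorem}[Logarithmic calibration]
\label{thm:cal}
The function $R$ is continuous and strictly decreasing, with
\[
R(0)=\Psi(K),
\qquad
\lim_{s\to\infty}R(s)=\tau\Bigl(\sum_i\pi_ir_i^{1/(\lambda+1)}\Bigr)^{\lambda+1}<1.
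\]
Let $s_*:=0$ if $R(0)\le1$, and otherwise let $s_*$ be the unique root of $R(s)=1$. Then the optimizer of \eqref{eq:primal} has wealth $W(s_*)$, cash $c(s_*)$, and stakes $q_ic(s_*)(z_i(s_*)-1)$. The risk and budget constraints have multipliers $\eta(s_*)$ and $\nu(s_*)$.
\end{theorem}

\begin{proof}
For $u_s(w):=\log w-\eta(s)w^{-\lambda}$, equation \eqref{eq:inner} reads $K_iu_s'(W_i(s))=\nu(s)$. By \eqref{eq:tangent}, $W(s)$ is the unique maximizer of $G-\eta(s)\Psi$ on $\B$.

Let $s<t$. Lemma~\ref{lem:inner} gives $c(s)<c(t)$, so $\eta(s)<\eta(t)$. Also $W(s)\ne W(t)$, since their last coordinates are $c(s)$ and $c(t)$. Comparing the two maximizers gives
\[
\eta(s)\bigl(R(s)-R(t)\bigr)<G(W(s))-G(W(t))<\eta(t)\bigl(R(s)-R(t)\bigr),
\]
whence $R(s)>R(t)$.

The lemma also shows that $R$ is continuous, that $W(0)=K$, and that $W(s)\to V^{(\lambda+1)}$. Substituting $p_i=\tau\pi_ir_i$ in $\Psi(V^{(\lambda+1)})$ gives the stated limit. By Proposition~\ref{prop:free} with parameter $\lambda+1$, the nonconstant vector $V^{(\lambda+1)}$ uniquely minimizes $\Psi$ on $\B$. The limit is therefore less than $\Psi(\one)=1$, and $s_*$ is well defined.

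Now $R(s_*)\le1$, with equality if $\eta(s_*)>0$. Hence every $W\in\C$ satisfies
\[
G(W)-G(W(s_*))\le\eta(s_*)\bigl(\Psi(W)-R(s_*)\bigr)\le0,
\]
and Lemma~\ref{lem:fair} supplies the optimal portfolio. Finally, at $s=s_*$ we have $\sum_ip_iu_s'(W_i(s))=\nu(s)$ and $L_iu_s'(W_i(s))\le\nu(s)$, with equality on $A$. These are the stationarity conditions for cash and stakes, which identifies the multipliers.
\end{proof}

\section{Markets without overround}
\label{sec:boundary}

When $Q_n\le1$, no repricing is needed.

\begin{proposition}[Optimizers when $Q_n\le1$]
If $Q_n\le1$, then \eqref{eq:primal} has a unique optimal wealth vector $V$, and $V_i$ is a positive, strictly increasing function of $L_i$. The optimizers have stakes $x_i=q_i(V_i-c)$, where $c=0$ if $Q_n<1$, and $c$ is any point of $[0,V_n]$ if $Q_n=1$.
\end{proposition}

\begin{proof}
Take $\pi:=q$ and $K:=L$. Every portfolio has $q\cdot W=1-(1-Q_n)c\le1$, so its wealth lies in $\B$. The first two paragraphs of the proof of Theorem~\ref{thm:main} give a unique maximizer $V$ on $\C$, ordered as claimed, with $q\cdot V=1$. The portfolios with wealth $V$ are exactly those with $x_i=q_i(V_i-c)$, $0\le c\le V_n$, and $(1-Q_n)c=0$.
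\end{proof}

\section{Numerical example}
\label{sec:example}

\begin{example}[Repricing a three-outcome market]
The data of \cite[Example~7.1]{LongRisk} are $p=(0.5,0.3,0.2)$, $q=(0.45,0.35,0.30)$, $\gamma=1$, and $\lambda=2$. Here $k=1$ and $\tau=10/11$, so
\[
K=\bigl(\tfrac{10}{9},\tfrac{10}{11},\tfrac{10}{11}\bigr),
\qquad
\pi=(0.45,0.33,0.22).
\]
The entire overround has been removed from outcomes $2$ and $3$, which now offer equal value. The optimal wealth at these prices has the form $(w,c,c)$ with $w>c$, so the discount goes unused. Since $\Psi(K)=1.01$, the constraint binds. The equations
\[
0.45\,w+0.55\,c=1,
\qquad
w^{-2}+c^{-2}=2
\]
give $(w,c)\approx(1.0740,0.9394)$, in agreement with \cite{LongRisk}.
\end{example}

\section{Conclusion}

The Kelly cutoff is the level to which the low likelihood ratios must be raised to make the market fair. In that market utility and risk favor the same ordering of wealth across outcomes, and wealth so ordered can be bought at the original prices. This is why the constraint cannot change the support.

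\begin{thebibliography}{99}

\bibitem{BLP}
C.~Bleuler, A.~Lapidoth, and C.~Pfister, \emph{Gambling and R\'enyi divergence}, arXiv:1901.06278, 2019.

\bibitem{BRB}
E.~Busseti, E.~K. Ryu, and S.~Boyd, \emph{Risk-constrained Kelly gambling}, Journal of Investing \textbf{25} (2016), no.~3, 118--134.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{CK}
J.~Cvitani\'c and I.~Karatzas, \emph{Convex duality in constrained portfolio optimization}, Annals of Applied Probability \textbf{2} (1992), 767--818.

\bibitem{Dybvig}
P.~H. Dybvig, \emph{Distributional analysis of portfolio choice}, Journal of Business \textbf{61} (1988), 369--393.

\bibitem{FG}
T.~S. Ferguson and C.~Z. Gilstein, \emph{Optimal investment policies for the horse race model}, manuscript, 1985, revised 2004.

\bibitem{HP}
H.~He and N.~D. Pearson, \emph{Consumption and portfolio policies with incomplete markets and short-sale constraints: the finite-dimensional case}, Mathematical Finance \textbf{1} (1991), no.~3, 1--10.

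\bibitem{JK}
E.~Jouini and H.~Kallal, \emph{Efficient trading strategies in the presence of market frictions}, Review of Financial Studies \textbf{14} (2001), 343--369.

\bibitem{Kelly}
J.~L. Kelly, Jr., \emph{A new interpretation of information rate}, Bell System Technical Journal \textbf{35} (1956), 917--926.

\bibitem{LongImplicit}
C.~D. Long, \emph{Single-event multinomial full Kelly via implicit state positions}, arXiv:2603.13581, 2026.

\bibitem{LongSupport}
C.~D. Long, \emph{Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets}, arXiv:2603.24064, 2026.

\bibitem{LongRisk}
C.~D. Long, \emph{Risk-constrained Kelly for mutually exclusive outcomes: CRRA support invariance and logarithmic one-dimensional calibration}, arXiv:2604.11577, 2026.

\bibitem{MSZ}
O.~Mostovyi, M.~S\^{\i}rbu, and T.~Zariphopoulou, \emph{On the analyticity of the value function in optimal investment and stochastically dominant markets}, preprint.

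\bibitem{PY}
B.~Peleg and M.~E. Yaari, \emph{A price characterization of efficient random variables}, Econometrica \textbf{43} (1975), 283--292.

\bibitem{SM}
P.~Smoczynski and R.~E. Miles, \emph{Utility-optimal infra-marginal pari-mutuel bets: Monotone utilities}, 2025, as cited in \cite{LongSupport}.

\end{thebibliography}

\end{document}
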